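\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\hu}{\widehat u}
\newcommand{\hY}{\widehat Y}
\newcommand{\ha}{\widehat a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{A Pointwise Maximum Principle for Spatially Controlled Composite Materials via Stochastic Cell Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
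\maketitle

\begin{abstract}
We study a uniformly parabolic semilinear SPDE, driven by a finite-dimensional Brownian motion, in which an adapted control $u(t,x)$ acts on a discontinuous diffusivity and on the noise. The control set is any separable metric space, and the coefficients are $C^1$ in the state. We prove that the first variation of the cost vanishes for spatially dilute perturbations, which may mix any number of materials, if and only if a stochastic cell inequality holds at almost every point. Every optimal control satisfies this inequality. It yields explicit strengthenings of the minimum condition, including a logarithmic inequality that couples a material changing only the noise with one changing the diffusivity. We also give a sufficient condition based on the convexity of an augmented Hamiltonian. In an example with three materials, we find the exact threshold for global optimality at equal prices and show that the logarithm has the right order.
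\end{abstract}

\section{Introduction}

Maximum principles for stochastic partial differential equations (SPDEs) go back to Bensoussan \cite{Ben}. For nonconvex control sets and controlled noise, the reference result is Peng's principle \cite{Peng}. It was extended to SPDEs with an uncontrolled leading operator by Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT}, L\"u and Zhang \cite{LZ}, and Stannat and Wessels \cite{SW}. Zhou \cite{Zhou} allowed controlled operators in linear equations. More recently, Ciotir, Forcadel, Visconti and Zidani \cite{CFVZ} treated controlled monotone operators. They obtained a first-order variational inequality and, for uncontrolled noise and under further assumptions, a Pontryagin principle.

A diffusivity that can be chosen separately at each point calls for more than the minimum condition, because thin layers distort the gradient of the state. This is the starting point of the work of Murat and Tartar \cite{MT}. For deterministic parabolic equations, Lou \cite{Lou} computed the correction produced by layers of one competing material. Related design problems with random loads are studied in \cite{BM,AKV}, for designs that do not react to the noise.

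Agram, Turpin and Zougar \cite{ATZ} model a randomly forced composite by
\begin{equation}\label{state}
\left\{\begin{aligned}
dY&=\mathcal A_uY\,dt+b(t,x,Y,u)\,dt+\sigma(t,x,Y,u)\cdot dB(t),\qquad Y(0)=Y_0,\\
\mathcal A_uY&=\frac1{2\rho(x)}\dv\big(\rho(x)\,a(t,x,u)\nabla Y\big).
\end{aligned}\right.
\end{equation}
They take $x\in\R$, coefficients $a,\rho$ that jump at $x=0$, and a convex control set. They give a sufficient principle under joint convexity of the Hamiltonian $H$. Their necessary principle states that the first variation vanishes if and only if $\partial_uH(t,x)=0$; see \cite{AZ} for games. Their controls are introduced as functions of time, and for such controls the first variation determines only the $x$-integral of $\partial_uH$. The pointwise identity, from which their applications compute a control depending on $(t,x)$, requires variations that depend on $x$. We therefore work with controls $u(t,x)$.

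We allow any dimension, any separable metric control set, and measurable uniformly elliptic matrices $a$. The data are square integrable, the filtration is Brownian, and $\rho$ is locally Lipschitz off a closed null set. The results are the following.
\begin{itemize}
\item \emph{An equivalence for any number of materials} (Theorem \ref{nec}). Consider perturbations that occupy a small fraction of space but otherwise have arbitrary shape, take arbitrary values in a compact set, and may react to the noise. The first variation vanishes if and only if, at almost every point, the control solves a stochastic problem with frozen coefficients. No second derivatives or second adjoint process are needed.
\item \emph{Explicit conditions} (Proposition \ref{mart}, Corollaries \ref{two} and \ref{log}). The cell inequality gives one algebraic inequality for each member of a class of finite martingales. The simplest contains Lou's inequality and the pointwise condition of \cite{ATZ}. Martingales of unbounded length give a logarithmic inequality. It shows that if the noise can be changed without changing $H$ or $a$, then every available change of diffusivity must annihilate the gradient of the adjoint state, however expensive that change is.
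\item \emph{A sufficient condition} (Theorem \ref{suff}). It assumes convexity of an augmented Hamiltonian, and also applies to controls independent of $x$.
\end{itemize}
The equivalence concerns spatially dilute variations only. Spikes in time that fill the domain lead to conditions of Peng's type, which we do not recover. We reduce the cell inequality to a closed formula when there are two control values, but not in general.

The cell inequality is a stochastic analogue of Morrey's quasiconvexity \cite{Mor}, and freezing and tiling are the usual tools in that subject. Our layers follow a Brownian path; layers moving deterministically appear in \cite{Lur}. The construction behind the logarithm is modelled on Burkholder's extremal martingales \cite{Bur} and Faraco's staircase laminates \cite{Far}.

Section \ref{sec2} sets up the equation, Section \ref{sec3} proves the optimality conditions, and Section \ref{sec4} contains two applications.

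\section{SPDE representation}\label{sec2}

Let $B$ be a Brownian motion in $\R^m$, $m\ge1$, with augmented natural filtration $(\mathcal F_t)_{t\le T}$. Let $D\subset\R^d$ be open, let $V$ be a closed subspace of $H^1(D)$ containing $H^1_0(D)$, and let $U$ be a separable metric space. We write $s=(\omega,t,x)$ and $d\mu=\rho\,dx\,dt\,dP$. A function of $s$ is \emph{predictable} if it is measurable for the product of the predictable and Borel $\sigma$-fields. For $A\subset\Omega\times[0,T]\times\R^d$, $|A|$ denotes its $dx\,dt\,dP$ measure. The $L^2$ norm in $s$ is $\|\cdot\|$, and the norm of $L^2(\Omega\times[0,T];V^*)$ is $\|\cdot\|_*$. For auxiliary equations on $\R^d$ we take $\rho=1$.

\begin{hypothesis}\label{h1}
For some $\nu\in(0,1)$, we have $\nu\le\rho\le\nu^{-1}$, and the symmetric matrices $a(s,v)$ satisfy $\nu I\le a\le\nu^{-1}I$. The function $\rho$ is locally Lipschitz on an open set $D_0\subset D$ of full measure.
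\end{hypothesis}

\begin{hypothesis}\label{h2}
The functions $a(s,v)$, $b(s,y,v)$, $\sigma(s,y,v)$, $f(s,y,v)$ and $\Xi(s,v)\ge0$ are predictable in $s$ and continuous in the other variables. The function $g(\omega,x,y)$ is jointly measurable, with $\Omega$ carrying $\mathcal F_T$. The functions $b,\sigma,f,g$ are $C^1$ in $y$, and
\begin{gather*}
|b_y|+|\sigma_y|\le L,\qquad (|b|+|\sigma|+|f|^{1/2})|_{y=0}\le\Xi,\qquad |f_y|\le\Xi+L|y|,\\
|g|^{1/2}|_{y=0}\le\Xi_T,\qquad |g_y|\le\Xi_T+L|y|,
\end{gather*}
where $L$ is a constant and $\Xi_T\in L^2(\Omega\times D)$. Finally, $Y_0\in L^2(D)$.
\end{hypothesis}

Both hypotheses are assumed throughout. A control is \emph{admissible} if it is a predictable $U$-valued function $u(s)$ with $\Xi(\cdot,u)\in L^2(\mu)$. We usually omit $s$.

\subsection{Some properties of the operator}

We use the triple $V\subset L^2(D,\rho\,dx)\subset V^*$ and set
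\[
\langle\cD h,\psi\rangle=-\tfrac12\int_Dh\cdot\nabla\psi\,\rho\,dx,\qquad \mathcal A_uY=\cD(a(u)\nabla Y).
\]
A \emph{rectangle} is a set $F\times(r,r']\times O$, where $F\in\mathcal F_r$ and $O$ is a dyadic cube with closure in $D_0$. A \emph{cut-off} is a finite sum of functions $\one_F(\omega)\phi(t)\psi(x)$ with $F\in\mathcal F_r$, $\phi\in C^1_c((r,T))$ and $\psi\in C_c^\infty(D_0)$. A predictable set of finite measure can be approximated in measure by finite disjoint unions of rectangles. Its indicator is therefore an $L^2$ limit of cut-offs with values in $[0,1]$.

\begin{lemma}\label{cut}
\emph{(i)} Suppose $dw=\frac12\dv j\,dt+k\cdot dB$ in distributions on $\R^d$, where $w,\nabla w,j,k$ are predictable and square integrable locally in $x$. For every cut-off $\varphi$,
\[
d(\varphi w)=\Big[\cD(\varphi j)+w\,\partial_t\varphi-\frac{\nabla(\rho\varphi)\cdot j}{2\rho}\Big]dt+\varphi k\cdot dB .
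\]
\emph{(ii)} Let $S_n$ denote averaging in $x$ over $x+[-r_n,r_n]^d$, where $r_n\to0$. If $(F_n)$ is bounded in $L^2$ and $\psi\in L^\infty(D)$ has compact support in $D$, then $\|\psi(I-S_n)F_n\|_*\to0$.
\end{lemma}

\begin{proof}
For (i), test the equation with $\rho\varphi\zeta$, $\zeta\in V$, and use the product rule. This is allowed because $\rho\varphi$ is Lipschitz in $x$ with compact support. For (ii), the pairing with $\zeta\in V$ is $\int F_n(I-S_n)(\rho\psi\zeta)\,dx$. By Rellich's theorem, $\{\rho\psi\zeta:\|\zeta\|_V\le1\}$ is precompact in $L^2$, so $I-S_n\to0$ uniformly on this set.
\end{proof}

\subsection{Existence, uniqueness and integrability of the solution}

The existence theorem and It\^o formula for monotone coercive equations \cite[Theorems 4.2.4 and 4.2.5]{LR} give a unique variational solution of \eqref{state} for each admissible control. They also apply to
\begin{equation}\label{lin}
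d\zeta=[\cD(\alpha\nabla\zeta)+\beta\zeta+F]\,dt+[\gamma\zeta+k]\cdot dB,\qquad\zeta(0)=0,
\end{equation}
when the data are predictable, $\alpha$ is symmetric with $\nu I\le\alpha\le\nu^{-1}I$, and $|\beta|,|\gamma|\le L$. With Gronwall's lemma they yield
\begin{equation}\label{stab}
\sup_t\big(\E\|\zeta(t)\|_{L^2(D)}^2\big)^{1/2}+\|\nabla\zeta\|\le C(\nu,L,T)\,(\|F\|_*+\|k\|).
\end{equation}
Let $\cT_\alpha(h,k)=\nabla w$, where $dw=\frac12\dv(\alpha\nabla w+h)\,dt+k\cdot dB$ on $\R^d$ and $w(0)=0$. When $\alpha$ is a constant multiple of $I$, Krylov's estimate \cite[Section 4]{Kry} gives
\begin{equation}\label{kry}
\|\cT_\alpha(h,k)\|_{L^4}\le C(\|h\|_{L^4}+\|k\|_{L^4}),
\end{equation}
with norms over $\Omega\times[0,T]\times\R^d$. The next lemma uses the perturbation argument of Meyers \cite{Mey}.

\begin{lemma}\label{ui}
Fix $M$. Let $\alpha$ range over the fields allowed in \eqref{lin}, and let $h,k$ range over predictable fields that are bounded by $M$ and vanish for $|x|>M$. Then the functions $|\cT_\alpha(h,k)|^2$ are bounded in $L^1$ and uniformly integrable.
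\end{lemma}

\begin{proof}
Put $\alpha_0=\nu^{-1}I$. The energy identity gives $\|\cT_{\alpha_0}(h,0)\|\le\nu\|h\|$. Hence $z\mapsto\cT_{\alpha_0}((\alpha-\alpha_0)z+h,k)$ is a contraction of $L^2$ with ratio $1-\nu^2$, and its fixed point is $\cT_\alpha(h,k)$. The $N$th iterate from $0$ lies within $C(1-\nu^2)^N$ of the fixed point in $L^2$. By \eqref{kry}, that iterate is bounded in $L^4$ uniformly in $\alpha,h,k$.
\end{proof}

\section{Optimization problem}\label{sec3}

We minimize, over admissible controls,
\[
J(u)=\int f(Y,u)\,d\mu+\E\int_Dg(Y(T))\,\rho\,dx .
\]
Fix an admissible $\hu$ with state $\hY$. A hat denotes evaluation at $(\hY,\hu)$. The adjoint equation
\[
dp=-[\mathcal A_{\hu}p+\widehat b_yp+\widehat\sigma_y\cdot q+\widehat f_y]\,dt+q\cdot dB,\qquad p(T)=g_y(\hY(T)),
\]
has a unique predictable solution with $p\in L^2(\Omega\times[0,T];V)$ and $q\in L^2(\mu)$; see \cite{Ben} or \cite[Lemma 3.6]{CFVZ}. Put $\xi=\nabla\hY$, $\eta=\nabla p$, and
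\[
H(y,v)=-\tfrac12a(v)\xi\cdot\eta+p\,b(y,v)+q\cdot\sigma(y,v)+f(y,v).
\]
This is the Hamiltonian of \cite{ATZ} after an integration by parts. For $\phi=a,b,\sigma,H$, write $\delta\phi(v)=\phi(\hY,v)-\widehat\phi$.

\begin{lemma}\label{cost}
Let $u$ be admissible with state $Y$, and let $\zeta=Y-\hY$. Then
\[
J(u)-J(\hu)=\int\big[\delta H(u)-\tfrac12\delta a(u)\eta\cdot\nabla\zeta\big]d\mu+\mathcal R(u),
\]
where
\[
\mathcal R(u)=\int\big[H(Y,u)-H(\hY,u)-\widehat H_y\zeta\big]d\mu
+\E\int_D\big[g(Y)-g(\hY)-g_y(\hY)\zeta\big](T)\,\rho\,dx .
\]
\end{lemma}

\begin{proof}
The process $\zeta$ solves \eqref{lin} with $(\alpha,\beta,\gamma)=(\ha,\widehat b_y,\widehat\sigma_y)$ and
\[
F=\cD\big(\delta a(u)(\xi+\nabla\zeta)\big)+b(Y,u)-\widehat b-\widehat b_y\zeta,\qquad
k=\sigma(Y,u)-\widehat\sigma-\widehat\sigma_y\zeta .
\]
It\^o's formula for the scalar product of $p$ and $\zeta$ gives
\[
\int\widehat f_y\zeta\,d\mu+\E\int_Dp(T)\zeta(T)\rho\,dx=\E\int_0^T\langle F,p\rangle\,dt+\int k\cdot q\,d\mu .
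\]
Subtract the left side from $J(u)-J(\hu)$ and add the right side.
\end{proof}

\subsection{Sufficient Optimality Condition}

For $\lambda\in C^1([0,T];[0,\infty))$, define the augmented Hamiltonian
\begin{align*}
K(y,v)={}&H(y,v)+\inf_{z\in\R^d}\big\{\lambda\,(a(v)z+\delta a(v)\xi)\cdot z-\tfrac12\delta a(v)\eta\cdot z\big\}\\
&-\lambda|\sigma(y,v)-\widehat\sigma|^2-2\lambda(y-\hY)(b(y,v)-\widehat b)-\lambda'(y-\hY)^2 .
\end{align*}
When $\lambda>0$, the infimum equals $-|a(v)^{-1/2}\delta a(v)(\lambda\xi-\eta/2)|^2/(4\lambda)$.

\begin{theorem}[Sufficient maximum principle]\label{suff}
Suppose that, almost everywhere, $K$ is finite and $y\mapsto g(y)+\lambda(T)y^2$ is convex.
\begin{enumerate}
\item If, almost everywhere, $\hu$ minimizes $K(\hY,\cdot)$ and $y\mapsto\inf_vK(y,v)$ is finite and convex, then $\hu$ is optimal.
\item Suppose that $U$ is a convex subset of a Euclidean space, the coefficients are $C^1$ in $(y,v)$, and $K$ is convex in $(y,v)$. Then $J(u)\ge J(\hu)$ for every admissible $u$ with $\int\widehat H_v\cdot(u-\hu)\,d\mu\ge0$.
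\end{enumerate}
\end{theorem}

\begin{proof}
With $\zeta=Y-\hY$, It\^o's formula gives
\begin{align*}
0=\lambda(T)\E\int_D\zeta(T)^2\rho\,dx+\int\Big[&\lambda(a(u)\nabla\zeta+\delta a(u)\xi)\cdot\nabla\zeta-\lambda|\sigma(Y,u)-\widehat\sigma|^2\\
&-2\lambda\zeta(b(Y,u)-\widehat b)-\lambda'\zeta^2\Big]d\mu .
\end{align*}
Add this to the identity of Lemma \ref{cost}. The sum of the terminal terms is nonnegative by convexity. The remaining integrand is at least $K(Y,u)-K(\hY,\hu)-\widehat H_y\zeta$, and $K$ has the same first derivatives as $H$ at $(\hY,\hu)$.

In case 1, the convex function $\inf_vK(\cdot,v)$ touches $K(\cdot,\hu)$ from below at $\hY$. Its subgradient there is thus $\widehat H_y$, and the integrand is nonnegative. In case 2, the integrand is at least $\widehat H_v\cdot(u-\hu)$.
\end{proof}

Since $H$ is affine in $\xi$, joint convexity in the gradient and the control forces $\delta a(v)\eta=0$. In that case $\lambda=0$ gives $K=H$, and part 2 becomes the sufficient principle of \cite{ATZ}. A positive $\lambda$ removes this restriction.

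\subsection{Necessary Optimality Condition}

Add to $U$ a symbol $*$, meaning ``no change'', and set $\delta\phi(*)=0$. A \emph{pattern} is a predictable map $\pi:\Omega\times[0,T]\times\R^d\to U_0\cup\{*\}$, with $U_0\subset U$ compact, whose \emph{support} $\{\pi\ne*\}$ is bounded in $x$. The pattern $\pi|A$ equals $\pi$ on $A$ and $*$ elsewhere.

Fix a point $s$, and freeze $\ha,\xi,\eta$ and the functions $\delta a,\delta\sigma,\delta H$ at $s$. For a pattern $\pi$, solve the \emph{cell equation}
\begin{equation}\label{cell}
dw=\tfrac12\dv\big(\ha\nabla w+\delta a(\pi)(\xi+\nabla w)\big)dt+\delta\sigma(\pi)\cdot dB\quad\text{on }\R^d,\qquad w(0)=0,
\end{equation}
and put
\[
I_s(\pi)=\E\int_0^T\!\!\int_{\R^d}\big[\delta H(\pi)-\tfrac12\delta a(\pi)\eta\cdot\nabla w\big]dx\,dt .
\]
The frozen data are constants in this expectation.

\begin{definition}
A \emph{window} is a pair $(G,U_0)$ with the following properties. The set $U_0\subset U$ is compact, $G$ is predictable with $x$ confined to a compact subset of $D_0$, and $\hY,\xi,p,\eta,q,\Xi(\hu),\max_{U_0}\Xi$ are bounded on $G$.

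Let $0<\theta<1$. A sequence of patterns $\pi_n$, with values in $U_0\cup\{*\}$ and supports $E_n\subset G$, is \emph{$\theta$-dilute} if, for every cube $O\subset\R^d$,
\[
\E\int_0^T\Big(\int_O(\one_{E_n}-\theta)\,dx\Big)^+dt\longrightarrow0 .
\]
Let $u_n=\pi_n$ on $E_n$ and $u_n=\hu$ elsewhere. We set
\[
\Delta(\theta)=\inf\ \liminf_{n\to\infty}\big(J(u_n)-J(\hu)\big),
\]
where the infimum is over all $\theta$-dilute sequences in the window.
\end{definition}

The controls $u_n$ are admissible, and the choice $\pi_n\equiv*$ shows that $\Delta(\theta)\le0$. For each $U_0$, countably many windows cover almost every point.

\begin{theorem}[Necessary maximum principle]\label{nec}
Under Hypotheses \ref{h1} and \ref{h2}, two properties of an admissible control $\hu$ are equivalent:
\begin{enumerate}
\item In every window the first variation vanishes: $\Delta(\theta)=o(\theta)$ as $\theta\downarrow0$.
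\item For $\mu$-almost every $s$, the cell inequality holds:
\begin{equation}\label{Q}
I_s(\pi)\ge0\quad\text{for every pattern }\pi .
\end{equation}
\end{enumerate}
Every optimal control has both properties.
\end{theorem}

The proof rests on a localization of the cost and on an estimate of the interaction between distant copies of a pattern.

\begin{proposition}\label{loc}
For each window there is a function $\varpi$, with $\varpi(\theta)\to0$ as $\theta\downarrow0$, having the following property. For each $\theta$ there are disjoint predictable sets $G_1,\dots,G_N\subset G$ of positive measure, with $\mu(G\setminus\bigcup G_i)\le\theta^2$, such that
\[
\limsup_n\Big|J(u_n)-J(\hu)-\sum_{i=1}^N\rho(s_i)\,I_{s_i}(\pi_n|G_i)\Big|\le\theta\,\varpi(\theta)
\]
for all points $s_i\in G_i$ and every $\theta$-dilute sequence.
\end{proposition}

\begin{proof}
The data $(\rho,\ha,\xi,\eta,\delta a|_{U_0},\delta\sigma|_{U_0},\delta H|_{U_0})$ form a measurable function of $s$ with values in a separable Banach space. We can therefore choose the $G_i$ so that the data oscillate by at most $\theta$ on each. Below, $C$ does not depend on $\theta$, the partition or the sequence. We write $F_n=O(\theta)$ if $\limsup_n\|F_n\|\le C\theta$, using $\|\cdot\|_*$ for drifts.

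\emph{Step I: Averages.} By diluteness and dominated convergence, we can let $r_n\to0$ so slowly that $\eps_n=(S_n\one_{E_n}-\theta)^+$ tends to $0$ in $L^1$. Note that $0\le\eps_n\le1$. Since $S_n\Phi\to\Phi$ in $L^1$ for integrable $\Phi$, we get
\begin{equation}\label{vol}
\limsup_n|E_n\cap A|\le\theta|A|\quad\text{for every measurable }A\subset G .
\end{equation}
Suppose that $F_n$ vanishes off $E_n$ and that $|F_n|^2$ is bounded in $L^1$ and uniformly integrable. The Cauchy--Schwarz inequality gives $|S_nF_n|^2\le(\theta+\eps_n)S_n|F_n|^2$. Hence
\begin{equation}\label{low}
\|S_nF_n\|^2\le\theta\|F_n\|^2+o(1)\quad\text{as }n\to\infty .
\end{equation}

\emph{Step II: Frozen solutions.} A superscript $i$ denotes freezing at $s_i$. Let $w_n^i$ solve \eqref{cell} at $s_i$ for the pattern $\pi_n|G_i$, and put
\[
h_n^i=\delta a^i(\pi_n|G_i)(\xi^i+\nabla w_n^i),\qquad k_n^i=\delta\sigma^i(\pi_n|G_i),\qquad j_n^i=\ha^i\nabla w_n^i+h_n^i .
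\]
Let $X_n^i=(\nabla w_n^i,j_n^i,k_n^i)$. By \eqref{stab} and \eqref{vol}, $\limsup_n\|X_n^i\|^2\le C\theta|G_i|$. By Lemma \ref{ui}, the functions $|X_n^i|^2$ are uniformly integrable, and by Jensen's inequality so are $|S_nX_n^i|^2$.

The fields $h_n^i,k_n^i$ vanish off $E_n$, so \eqref{low} applies to them. As $\ha^i$ is constant, $S_n\nabla w_n^i=\cT_{\ha^i}(S_nh_n^i,S_nk_n^i)$. Therefore
\begin{equation}\label{macro}
\limsup_n\|S_nX_n^i\|^2\le C\theta^2|G_i| .
\end{equation}

\emph{Step III: Gluing.} By uniform integrability, there are cut-offs $\varphi_i$ with
\[
\sup_n\|(\varphi_i-\one_{G_i})(I-S_n)X_n^i\|\le\theta/N .
\]
Put $Z_n=\sum_i\one_{G_i}\nabla w_n^i$. Using \eqref{macro}, the disjointness of the $G_i$, and then the choice of the partition, we obtain
\begin{equation}\label{glue}
\begin{aligned}
\sum_i\varphi_i(I-S_n)X_n^i&=\sum_i\one_{G_i}X_n^i+O(\theta)\\
&=\big(Z_n,\ a(u_n)Z_n+\delta a(u_n)\xi,\ \delta\sigma(u_n)\big)+O(\theta).
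\end{aligned}
\end{equation}
Define $W_n=\sum_i\varphi_i(I-S_n)w_n^i$. It vanishes at times $0$ and $T$. Since $\|(I-S_n)w_n^i\|\le Cr_n\|\nabla w_n^i\|\to0$, we have $\|W_n\|\to0$ and $\nabla W_n=Z_n+O(\theta)$. Apply Lemma \ref{cut}(i) to each summand. The terms containing $\partial_t\varphi_i$ tend to zero, and so do those containing $\nabla(\rho\varphi_i)$, by Lemma \ref{cut}(ii). Thus \eqref{glue} gives
\[
dW_n=\big[\cD(a(u_n)\nabla W_n+\delta a(u_n)\xi)+O(\theta)\big]dt+\big[\delta\sigma(u_n)+O(\theta)\big]\cdot dB .
\]
The difference $\zeta_n$ between the states of $u_n$ and $\hu$ satisfies
\[
d\zeta_n=\big[\cD(a(u_n)\nabla\zeta_n+\delta a(u_n)\xi)+\beta_n\zeta_n+\delta b(u_n)\big]dt+\big[\gamma_n\zeta_n+\delta\sigma(u_n)\big]\cdot dB,
\]
with difference quotients $|\beta_n|,|\gamma_n|\le L$. Choose $\psi\in C_c^\infty(D)$ equal to $1$ on $G$. Then
\[
\delta b(u_n)=\psi S_n\delta b(u_n)+\psi(I-S_n)\delta b(u_n)
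\]
is $O(\theta)$ as a drift, by \eqref{vol}, \eqref{low} and Lemma \ref{cut}(ii). Applying \eqref{stab} to $\zeta_n-W_n$ yields
\begin{equation}\label{corr}
\limsup_n\big(\|\zeta_n\|+\|\zeta_n(T)\|_{L^2(\Omega\times D)}+\|\nabla\zeta_n-Z_n\|\big)\le C\theta .
\end{equation}

\emph{Step IV: The cost.} The first integrand in Lemma \ref{cost} vanishes off $E_n$. By \eqref{vol} and \eqref{corr}, replacing $\nabla\zeta_n$ by $Z_n$ changes its integral by at most $C\theta^{3/2}$ in the limit. Freezing the data and discarding $G\setminus\bigcup G_i$ changes it by at most $C\theta^2$. What remains is $\sum_i\rho(s_i)I_{s_i}(\pi_n|G_i)$.

The first term of $\mathcal R(u_n)$ is bounded in absolute value by
\[
\|\zeta_n\|\Big(\sup_{0\le\tau\le1}\|H_y(\hY+\tau\zeta_n,\hu)-\widehat H_y\|+C\|\one_{E_n}\|+C\|\zeta_n\|\Big).
\]
The map $\zeta\mapsto H_y(\hY+\zeta,\hu)$ is continuous on $L^2(\mu)$, because $H_y$ is continuous in $y$ and grows linearly with an $L^2$ envelope. By \eqref{corr}, the upper limit of the bound is $o(\theta)$, uniformly in the sequence. The same argument with $g_y$ handles the terminal term.
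\end{proof}

Now fix a window and a pattern $\pi$ with values in $U_0\cup\{*\}$, supported in the ball $\{|x|<R\}$. Since the filtration is Brownian, $\pi=\Pi(t,x,B)$ almost everywhere for a predictable functional $\Pi$. Take $\Lambda'\ge\Lambda\ge\max(4R,2\sqrt T)$. Let $(t_l,x_l)$ run through the points of $(\Lambda^2n^{-2}\mathbb N_0)\times(\Lambda'n^{-1}\mathbb Z^d)$ with $t_l+Tn^{-2}\le T$. On the cylinder
\[
Q_l=(t_l,t_l+Tn^{-2})\times\{|x-x_l|<R/n\}
\]
place the copy $\Pi(n^2(t-t_l),n(x-x_l),B^l)$, where $B^l(\tau)=n(B(t_l+\tau n^{-2})-B(t_l))$. Let $\Pi_n$ be the resulting field, equal to $*$ outside these cylinders.

\begin{lemma}\label{tile}
There is a constant $C$, independent of $\Lambda,\Lambda'$, such that for all $s\in G$ and all predictable $A\subset G$,
\[
\limsup_nI_s(\Pi_n|A)\le\frac{|A|}{\Lambda^2\Lambda'^d}\Big(I_s(\pi)+C\Lambda^{-(d+2)/2}\Big).
\]
\end{lemma}

\begin{proof}
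Consider two patterns $\pi',\pi''$ with values in $U_0\cup\{*\}$ and supports in a fixed ball, and let $w',w''$ be their cell solutions. The equation for $w'-w''$ has sources $(\delta a(\pi')-\delta a(\pi''))(\xi+\nabla w'')$ and $\delta\sigma(\pi')-\delta\sigma(\pi'')$. By \eqref{stab} and Lemma \ref{ui}, $I_s(\pi')-I_s(\pi'')\to0$ uniformly as $|\{\pi'\ne\pi''\}|\to0$.

We may therefore replace $A$ by a finite disjoint union of rectangles, and keep in each rectangle only the cylinders it contains entirely. The resulting pattern $\pi'$ uses copy $l$ on an event $F_l\in\mathcal F_{t_l}$, and
\[
m_n:=n^{-d-2}\sum_lP(F_l)\longrightarrow|A|\Lambda^{-2}\Lambda'^{-d}.
\]
Let $w_l^0$ be the cell solution when only copy $l$ is used, on $F_l$. By parabolic scaling and the independence of $B^l$ and $F_l$, the value of $I_s$ for this single copy is $P(F_l)n^{-d-2}I_s(\pi)$.

Let $w$ be the cell solution for $\pi'$, and put $h=\delta a(\pi')(\xi+\nabla w)$ and $k=\delta\sigma(\pi')$. Let $w_l$ solve the equation with constant matrix $\ha$ and sources $\one_{Q_l}(h,k)$. Then $\|\nabla w\|^2+\sum_l\|\nabla w_l\|^2\le Cm_n$. Extended by zero to negative times, $w-w_l$ solves the deterministic heat equation with matrix $\ha/2$, path by path, in
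\[
Q_l^+=\big(t_l+(T-\Lambda^2)n^{-2},\,t_l+Tn^{-2}\big)\times\{|x-x_l|<\Lambda/(2n)\}.
\]
The interior estimate for that equation bounds $\sup_{Q_l}|\nabla(w-w_l)|^2$ by a constant times the mean of $|\nabla(w-w_l)|^2$ over $Q_l^+$. Since the $Q_l^+$ are disjoint,
\[
\sum_l\|\one_{Q_l}\nabla(w-w_l)\|^2\le C\Lambda^{-d-2}m_n .
\]
Moreover, $w_l$ solves the equation of $w_l^0$ with the extra flux $\one_{Q_l}\delta a(\pi')\nabla(w-w_l)$. By \eqref{stab}, the last estimate also holds with $w_l^0$ in place of $w_l$. The Cauchy--Schwarz inequality now gives $|I_s(\pi')-m_nI_s(\pi)|\le C\Lambda^{-(d+2)/2}m_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Assume property 2. In Proposition \ref{loc}, choose points $s_i$ at which \eqref{Q} holds. Then $-\theta\varpi(\theta)\le\Delta(\theta)\le0$, which is property 1.

Suppose next that property 2 fails. By \eqref{stab}, $I_s(\pi)$ is continuous under uniform approximation of $\pi$. It is therefore enough to test patterns with finitely many values, taken from a countable dense subset of $U$. For each such pattern, $I_s(\pi)$ is a continuous function of finitely many frozen data. By the Lindel\"of property, countably many patterns detect every failure of \eqref{Q}. Hence there are $c>0$, a window with $\mu(G)>0$, and one pattern $\pi$ with values in $U_0\cup\{*\}$ such that $I_s(\pi)\le-2c$ for all $s\in G$.

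Fix $\Lambda$ so that $C\Lambda^{-(d+2)/2}\le c$ in Lemma \ref{tile}. The sequence $\Pi_n|G$ is $\theta$-dilute with $\theta=(2R/\Lambda')^d$. Proposition \ref{loc} and Lemma \ref{tile} give
\[
\Delta(\theta)\le-\frac{c\,\nu\,\theta}{\Lambda^2(2R)^d}\sum_i|G_i|+\theta\varpi(\theta).
\]
As $\Lambda'\to\infty$, we have $\theta\to0$ and $\sum_i|G_i|\to|G|>0$. Thus property 1 fails.

Finally, $\Delta\equiv0$ when $\hu$ is optimal.
\end{proof}

\subsection{Explicit Forms of the Necessary Condition}

In this subsection $s$ is a fixed point at which \eqref{Q} holds. Define the cone
\[
\cC=\{(z,j,k)\in\R^d\times\R^d\times\R^m:\ j\cdot z=|k|^2\}.
\]
It describes the jumps of gradient, flux and noise across an interface $z\cdot x+k\cdot B(t)=\mathrm{const}$.

\begin{proposition}\label{mart}
Let $X_0,\dots,X_N$ be a martingale with a deterministic initial value $X_0\in\cC$. Suppose that, given the past, each $X_{i+1}$ takes at most two values, whose difference lies in $\cC$. Suppose also that
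\[
X_N=\big(Z,\ \ha Z+\delta a(v)(\xi+Z),\ \delta\sigma(v)\big),
\]
where $Z\in\R^d$ and $v\in U\cup\{*\}$ are functions of the path. Then
\[
\E\big[\delta H(v)-\tfrac12\delta a(v)\eta\cdot Z\big]\ge0 .
\]
\end{proposition}

\begin{proof}
On predictable $L^2$ fields, $\cN(z,j,k)=\|z-\cT_{\ha}(j-\ha z,k)\|$ is a continuous seminorm.

\emph{Step I: One splitting.} Let $A$ be predictable and bounded in $x$. Let $X=(z,j,k)\in\cC$, $0<\tau<1$ and $\eps>0$. We claim that some predictable $A'\subset A$ satisfies
\begin{equation}\label{split}
\big||A'|-\tau|A|\big|<\eps,\qquad\cN\big((\one_{A'}-\tau\one_A)X\big)<\eps .
\end{equation}
We may assume $z\ne0$. Indeed, a point $(0,j,0)$ is a limit of points of $\cC$ with $z\ne0$: take $z$ small with $j\cdot z\ge0$, and $|k|^2=j\cdot z$.

Let $\chi$ be the $1$-periodic extension of $\one_{[0,\tau)}$ from $[0,1)$. Put $\Theta_n=n(z\cdot x+k\cdot B(t))$ and $A_n=A\cap\{\chi(\Theta_n)=1\}$. For fixed $(\omega,t)$, a bounded periodic function of $\Theta_n$ converges weakly in $x$ to its mean. In particular, $|A_n|\to\tau|A|$.

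Let $W$ be smooth and $1$-periodic with $|W'|\le1$, and put $w_n=n^{-1}W(\Theta_n)$. Since $|k|^2=j\cdot z$, It\^o's formula reads
\[
dw_n=\tfrac12\dv\big(W'(\Theta_n)j\big)dt+W'(\Theta_n)k\cdot dB,\qquad\nabla w_n=W'(\Theta_n)z .
\]
Apply Lemma \ref{cut}(i) on $\R^d$ with a cut-off $\varphi$. The last two drift terms are $O(1/n)$ in $H^{-1}$, because $W'(\Theta_n)=z\cdot\nabla w_n/|z|^2$. By \eqref{stab}, $\cN(\varphi W'(\Theta_n)X)\to0$. Moreover,
\[
\limsup_n\|\varphi W'(\Theta_n)-(\one_{A_n}-\tau\one_A)\|\le\|\varphi-\one_A\|+|A|^{1/2}\|W'-\chi+\tau\|_{L^2(0,1)} .
\]
The right side can be made arbitrarily small, which proves \eqref{split}.

\emph{Step II: Iteration.} Apply \eqref{split} to $A=\Omega\times[0,T]\times[0,1]^d$ with $X=X_0$ and $\tau=\theta$. Then split $A'$ successively along the tree of the martingale. At a node whose successors are $X'$ and $X''$, with probabilities $\tau$ and $1-\tau$, use $X=X'-X''$. Take $\eps=\theta^2$ throughout.

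Let $(X^\sharp,\pi)$ equal $(X_N,v)$ on the set attached to each path, and $(0,*)$ elsewhere. The fields in \eqref{split} add up to $X^\sharp-\theta\one_AX_0$, so $\cN(X^\sharp)\le C\theta$. Let $z^\sharp$ be the first component of $X^\sharp$. The solution $w'$ defining $\cT_{\ha}(\delta a(\pi)(\xi+z^\sharp),\delta\sigma(\pi))$ therefore satisfies $\|\nabla w'-z^\sharp\|\le C\theta$. It solves \eqref{cell} with the extra flux $\delta a(\pi)(z^\sharp-\nabla w')$. By \eqref{stab}, the cell solution obeys $\|\nabla w-z^\sharp\|\le C\theta$. Since the support of $\pi$ has measure at most $C\theta$,
\[
0\le I_s(\pi)\le\theta T\,\E\big[\delta H(v)-\tfrac12\delta a(v)\eta\cdot Z\big]+C\theta^{3/2}.
\]
Divide by $\theta$ and let $\theta\to0$.
\end{proof}

\begin{corollary}\label{two}
For $v\in U$, put $\xi_v=a(v)^{-1/2}\delta a(v)\xi$ and $\eta_v=a(v)^{-1/2}\delta a(v)\eta$. Then
\begin{equation}\label{one}
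\delta H(v)\ge\tfrac14\Big(|\eta_v|\sqrt{|\xi_v|^2+4|\delta\sigma(v)|^2}-\xi_v\cdot\eta_v\Big)\ge0 .
\end{equation}
If $U$ has two points, then \eqref{one} conversely implies \eqref{Q}.
\end{corollary}

\begin{proof}
The set $\{z:(a(v)z+\delta a(v)\xi)\cdot z\le|\delta\sigma(v)|^2\}$ is the ellipsoid
\[
|a(v)^{1/2}z+\xi_v/2|^2\le|\delta\sigma(v)|^2+|\xi_v|^2/4 .
\]
The middle expression in \eqref{one} is the maximum of $\frac12\delta a(v)\eta\cdot z$ over it. This maximum is nonnegative because the ellipsoid contains $0$, and it is attained on the boundary. There Proposition \ref{mart} applies with $N=0$.

Conversely, let $U=\{\hu(s),v\}$. The energy identity for \eqref{cell} gives
\[
\E\iint_{\{\pi=v\}}\big[(a(v)\nabla w+\delta a(v)\xi)\cdot\nabla w-|\delta\sigma(v)|^2\big]dx\,dt\le0 .
\]
By Jensen's inequality, the mean of $\nabla w$ over $\{\pi=v\}$ lies in the ellipsoid. Hence $I_s(\pi)\ge0$.
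\end{proof}

For $\delta\sigma=0$, \eqref{one} is Lou's inequality \cite[(1.9)]{Lou} in our normalization. The next condition involves two competing materials at once.

\begin{corollary}\label{log}
Let $v_1,v_2\in U$ with $\delta a(v_1)=0$. Let $e\in\R^d$ satisfy $\ha e\cdot e=1$ and $\delta a(v_2)\eta\cdot e\ge0$. For every real $M\ge1$,
\[
\delta H(v_2)+M\,\delta H(v_1)\ge\frac{\delta a(v_2)\eta\cdot e}{2(1+a(v_2)e\cdot e)}
\Big[(2+\log M)|\delta\sigma(v_1)|-2|\delta\sigma(v_2)|-\delta a(v_2)\xi\cdot e\Big].
\]
In particular, if also $\delta H(v_1)=0$ and $\delta\sigma(v_1)\ne0$, then $\delta a(v)\eta=0$ for all $v\in U$.
\end{corollary}

\begin{proof}
We build a martingale backwards. Start with unit mass of $v_2$ at gradient $z_0e$, where $z_0\in\R$ is to be chosen. Put $h=\delta a(v_2)(\xi+z_0e)$. At step $i=1,\dots,N$, add a material $c_i\in\{*,v_1\}$, raising the total mass from $m_{i-1}$ to $m_i$. Here $m_0=1$, $c_N=*$ and $m_N=\infty$. The mean state after step $i$ has the form
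\[
X^{(i)}=(z_ie,\ z_i\ha e+h/m_i,\ \Sigma_i),
\]
where the mean noise $\Sigma_i$ does not depend on $z_0$, and $\Sigma_N=0$.

Give the new layer the gradient $(z_{i-1}-d_i)e$. Its state differs from $X^{(i-1)}$ by an element of $\cC$ exactly when
\[
d_i^2+d_i\,\frac{h\cdot e}{m_{i-1}}=D_i^2,\qquad D_i=|\Sigma_{i-1}-\delta\sigma(c_i)| .
\]
Take the larger root. It is nonnegative, continuous in $z_0$, and satisfies
\[
D_i-\frac{h\cdot e}{2m_{i-1}}\le d_i\le D_i+\frac{(h\cdot e)^-}{m_{i-1}} .
\]
With $\tau_i=1-m_{i-1}/m_i$, we have $z_i=z_{i-1}-\tau_id_i$, $\tau_iD_i=|\Sigma_i-\Sigma_{i-1}|$ and $\sum_i\tau_i/m_{i-1}=1$. Writing $\mathcal V=\sum_i|\Sigma_i-\Sigma_{i-1}|$, we obtain
\[
z_0-\mathcal V-(h\cdot e)^-\le z_N\le\min\big(z_0,\ z_0-\mathcal V+\tfrac12h\cdot e\big).
\]
Since $\delta a(v_2)e\cdot e>-1$, it follows that $z_N\to\pm\infty$ as $z_0\to\pm\infty$. Choose $z_0$ with $z_N=0$. The upper bound then gives
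\begin{equation}\label{z0}
(1+a(v_2)e\cdot e)\,z_0\ge2\mathcal V-\delta a(v_2)\xi\cdot e .
\end{equation}
The last layer has state $0$, so $X^{(N-1)}\in\cC$. Start at $X^{(N-1)}$, split each $X^{(i)}$ into $X^{(i-1)}$ and layer $i$, and stop on reaching a layer. Proposition \ref{mart} applies to this martingale and yields
\begin{equation}\label{mass}
\delta H(v_2)+M\,\delta H(v_1)\ge\tfrac12z_0\,\delta a(v_2)\eta\cdot e,
\end{equation}
where $M$ is the total mass of $v_1$.

It remains to choose the masses. Take $N$ even and add $v_1$ and $*$ alternately, so that the fraction $\phi_i$ of $v_1$ runs through $0,\frac12+\eps,\frac12-\eps,\dots,\frac12+\eps,0$. Then $M=\big(\frac{1+2\eps}{1-2\eps}\big)^{N-1}$. Since $\Sigma_i=\phi_i\delta\sigma(v_1)+\delta\sigma(v_2)/m_i$,
\[
\mathcal V\ge\big(1+2(N-1)\eps\big)|\delta\sigma(v_1)|-|\delta\sigma(v_2)| .
\]
Fix $M>1$ and let $N\to\infty$, so that $4(N-1)\eps\to\log M$. The inequality follows from \eqref{z0} and \eqref{mass}, and extends to $M=1$ by continuity. For the last assertion, let $M\to\infty$.
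\end{proof}

\section{Applications}\label{sec4}

\subsection{Temperature Control with Smooth Coefficients}

Let $d=1$ and let $U$ be an interval, as in \cite{ATZ}. Suppose that $\hu$ is optimal and the coefficients are $C^1$ in $v$. By \eqref{one}, $\hu$ minimizes $H(\hY,\cdot)$ almost everywhere. Hence $\widehat H_v=0$ at almost every point where $\hu$ is interior, which is the pointwise condition of \cite{ATZ}. If the coefficients are $C^2$ in $v$, expanding \eqref{one} at such points gives also
\[
H_{vv}\ge\frac{|a_v\eta|\sqrt{a_v^2\xi^2+4a|\sigma_v|^2}-a_v^2\xi\eta}{2a}\qquad\text{at }(\hY,\hu).
\]

Suppose instead that $U=U_1\times[0,1]$, in any dimension. Assume that the second coordinate does not enter $a$, and enters $b,\sigma,f$ affinely, with nonzero slope in $\sigma$. Where this coordinate of an optimal control is interior, $H$ is constant in it. By Corollary \ref{log}, it must therefore equal $0$ or $1$ at almost every point where $\delta a(v)\nabla p\ne0$ for some $v\in U$.

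\subsection{Heat Storage with Three Materials}

Let $D=\R$, $m=1$, $\rho=1$, $b=0$, $Y_0=0$ and $U=\{0,1,2\}$. Material $1$ is noisy, and material $2$ conducts better:
\[
a(v)=1+\one_{\{v=2\}},\qquad\sigma(v)=\one_{\{v=1\}} .
\]
Put $\mu_i=\mu(\{u=i\})$. We take $\Xi$ proportional to $\one_{\{v\ne0\}}$, so that $u$ is admissible when $\mu_1+\mu_2<\infty$. For prices $\kappa_1,\kappa_2\ge0$ and $\ell\in C_c^\infty(\R)$ with $\max|\ell'|=1$, let
\[
J(u)=\kappa_1\mu_1+\kappa_2\mu_2+\E\int_\R\ell(x)Y(T,x)\,dx .
\]
Let $P_t$ be the semigroup of $\frac12\partial_x^2$. For $\hu=0$ we have $\hY=0$, $p(t)=P_{T-t}\ell$ and $q=0$. Thus $\xi=0$, $\operatorname{ess\,sup}|\eta|=1$ and $\delta H(i)=\kappa_i$.

For all prices, $\hu$ satisfies the minimum condition, Lou's inequality and even \eqref{one}. It satisfies Peng's inequality too, since the second adjoint process is zero. It is optimal among deterministic controls, and among controls omitting material $1$ or material $2$, because $\E Y=0$ for all of these. Nevertheless, its optimality depends on the prices.

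\begin{proposition}
\begin{enumerate}
\item If $\kappa_1=\kappa_2=\kappa$, then $\hu=0$ is optimal if and only if $\kappa\ge1/(4\sqrt2)$.
\item If $\hu=0$ is optimal, then $\kappa_1\ge\frac13\exp(-6\kappa_2)$.
\item There is an absolute constant $C$ such that $\hu=0$ is optimal whenever $\kappa_2\ge C$ and $\kappa_1\ge\exp(-\kappa_2/C)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $z=\pm1/\sqrt2$. Split $X_0=\frac12(z,2z,1)\in\cC$ with equal probabilities into $(0,0,1)$, with $v=1$, and $(z,2z,0)$, with $v=2$. If $\hu$ is optimal, Proposition \ref{mart} gives $\kappa\ge|\eta|/(4\sqrt2)$ almost everywhere. Conversely, take $\lambda=1/(4\sqrt2)$. Then $K(y,0)=0$, $K(y,1)=\kappa-\lambda$ and $K(y,2)=\kappa-\lambda\eta^2$, so Theorem \ref{suff} applies when $\kappa\ge\lambda$.

2. Corollary \ref{log} gives $\kappa_2+M\kappa_1\ge(2+\log M)/6$. Take $M=\exp(6\kappa_2)$.

3. Let $k=\one_{\{u=1\}}$, extended by zero in time, and let $dw=\frac12w_{xx}\,dt+k\,dB$ with $w(0)=0$. We first show that, for an absolute constant $C_0$,
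\begin{equation}\label{Lr}
\|w_x\|_{L^r(\mu)}\le C_0\,r\,\mu_1^{1/r},\qquad r=2,4,6,\dots
\end{equation}
For almost every $(t,x)$, $w_x(t,x)$ is a stochastic integral with quadratic variation
\[
\Gamma(t,x)=\int_0^\infty|\partial_xP_\tau k(t-\tau)(x)|^2\,d\tau .
\]
The Burkholder--Davis--Gundy inequality with constant $2\sqrt r$ \cite{CK} gives $\E|w_x|^r\le(2\sqrt r)^r\,\E\Gamma^{r/2}$. It is thus enough to prove, for fixed $\omega$ and integers $l\ge1$, that
\begin{equation}\label{JN}
\iint\Gamma^l\,dx\,dt\le C^l\,l!\iint k^2\,dx\,dt .
\end{equation}
We use the standard Carleson measure argument and energy inequality; see \cite{Gar} for the latter.

Put $\Psi_h(t,x)=|\partial_xP_hk(t)(x)|^2$. Then $\int_0^\infty\!\iint\Psi_h\,dx\,dt\,dh=\iint k^2$. Differentiating $P_{2h_0-h}(P_hk)^2$ in $h$ gives $\int_0^{h_0}P_{2h_0-h}\Psi_h\,dh\le1$. Hence the mean of $\int_0^{h_0}\Psi_h\,dh$ over any box of size $h_0\times\sqrt{h_0}$ is at most $C$.

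By Jensen's inequality, $|\partial_xP_\tau k|^2\le P_{\tau-h}\Psi_h$. Averaging over $h\in[\tau/4,\tau/2]$, we get $\Gamma\le C\sum_{j\in\mathbb Z}A_j$, where
\[
A_j=\Phi_j*\int_{4^{-j-1}}^{4^{-j}}\Psi_h\,dh,\qquad\Phi_j(t,x)=8^j\exp(-4^j|t|-2^j|x|).
\]
Let $\mathsf E_j$ denote averaging over the dyadic boxes of size $4^{-j}\times2^{-j}$, and put $A_j'=\mathsf E_jA_j$. The form of $\Phi_j$ gives $A_j\le\exp(2)A_j'$. For $i\ge j$, the kernel $\Phi_i$ has integral $4$ and is at most $C\Phi_j$ outside $\{4^j|t|\le1,\ 2^j|x|\le1\}$. Consequently $\mathsf E_j(\Phi_i*F)\le C\,\Phi_j*F$ for $F\ge0$, and
\[
\mathsf E_j\sum_{i\ge j}A_i'\le C\,\Phi_j*\int_0^{4^{-j}}\Psi_h\,dh\le C .
\]
Now use $(\sum_jA_j')^l\le l!\sum_{j_1\le\dots\le j_l}A_{j_1}'\cdots A_{j_l}'$, integrate, and sum over $j_l,\dots,j_2$ in turn with the last bound. Since $\iint\sum_jA_j'=4\iint k^2$, this proves \eqref{JN} and hence \eqref{Lr}.

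The energy identity for $Y-w$ gives $\|(Y-w)_x\|\le\|\one_{\{u=2\}}w_x\|$. By Lemma \ref{cost}, H\"older's inequality, \eqref{Lr} and Young's inequality,
\begin{align*}
J(u)&=\kappa_1\mu_1+\kappa_2\mu_2-\tfrac12\int_{\{u=2\}}\eta\,Y_x\,d\mu
\ge\kappa_1\mu_1+\kappa_2\mu_2-C_0r\,\mu_1^{1/r}\mu_2^{1-1/r}\\
&\ge(\kappa_1-C_0\,2^{1-r})\mu_1+(\kappa_2-2C_0r)\mu_2 .
\end{align*}
Take for $r$ the largest even integer not exceeding $\kappa_2/(2C_0)$. If $C$ is large enough, both coefficients are nonnegative, so $J(u)\ge0=J(\hu)$.
\end{proof}

Parts 2 and 3 show that the critical price of the noisy material decays exponentially in the price of the conducting one. In particular, $\log M$ in Corollary \ref{log} cannot be replaced by a function whose ratio to $\log M$ tends to infinity.

\end{document}
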